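# DECENTRALIZED TRAINING IS AN ERASURE CODE FOR ITS OWN HISTORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ghost replica of a disconnected client runs on that client's training history, which is currently protected by having every client store the histories of all its neighbors. We ask how much of this storage is necessary. We show that decentralized gradient descent already spreads each history through the network in decodable form. For every mixing matrix, we characterize the storage rates that tolerate any $s$ abrupt disconnections at small step sizes. With $N$ clients, $d$ parameters, an $s$-connected graph and almost any weights, it suffices for each client to keep about $sd/(N-s)$ numbers per round, computed from its own model. No additional messages are sent during training, and no continuous code does better. The losses may be nonconvex and stochastic. On bounded-degree expanders with randomly perturbed weights, nearly optimal storage is compatible with an inverse-polynomial step size and polynomial decoder conditioning in $N$. Finally, when the weights may be chosen, the saving is available for every step size below $1/L$, where $L$ is the smoothness constant, and disappears at $1/L$.

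## 1 INTRODUCTION

Many distributed unlearning methods approximate retraining from information recorded during the original run (Liu et al., 2021; Cao et al., 2023). Anonymous (2027) identified a setting in which this record is irreplaceable. One client asks to be forgotten, a second disconnects, and the contribution of the second must be preserved. Its former neighbors simulate it with *ghost replicas* built on its past models and gradients.

Since nobody knows in advance who will leave, their method has each client $i$ store $2d(|\mathcal N_i|+1)$ numbers per round, where $\mathcal N_i$ is its neighborhood. This replication leaves two resources unused. The surviving clients can still evaluate their own gradients. Moreover, each message of a departed client has influenced models throughout the network, although it has been mixed with other messages and distorted by nonlinear local updates.

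This leads to our question: **does the training run itself back up the clients that leave, and how little must each client store for the backup to be readable?** Our contributions are as follows.

- **Optimal storage.** We give matching conditions on the storage rates for every mixing matrix at small step sizes. On $s$-connected graphs with generic weights, ordinary training attains the Singleton bound, the rate of an ideal erasure code. The whole network then stores about $sN/(N-s)$ model-sized vectors per round, in place of $2N+4|\mathcal E|$ for a graph with edge set $\mathcal E$.
- **Stable decoding.** We bound the decoder's condition number independently of the dimension and the training horizon. At nearly optimal storage, the best condition number for codes that use only a client's own models is $N^{\Theta(1)}$ on bounded-degree expanders with randomly perturbed weights.
- **A sharp step-size threshold.** For every $\eta<1/L$, suitable weights allow $O(sd/N)$ numbers per client and round. At $\eta=1/L$, bounded-degree networks need $\Omega(d)$, whatever the weights.

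## 2 RELATED WORK

**Storage for Distributed Unlearning.** Lang et al. (2026) reduce stored histories by lossy compression. Lin et al. (2024) have servers encode intermediate models and distribute the coded pieces. Kuruzov & Murzina (2026) handle node departures in decentralized optimization with a farewell message. We seek exact recovery without a server, a farewell, or additional training traffic.

**Inverting Consensus Dynamics.** The closest results concern linear systems. The generic rank of a structured transfer matrix equals a number of vertex-disjoint paths (van der Woude, 1991). Sundaram & Hadjicostis (2011) and Pasqualetti et al. (2012) use this principle to tolerate or identify misbehaving nodes in linear consensus. The rank formula in Theorem 2 is the version of that principle for symmetric stochastic weights, and we do not claim the principle as new. We add optimal storage rates, recovery through nonlinear updates, quantitative conditioning, and the step-size threshold.

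**Reconstruction Attacks.** El Mrini et al. (2024) reconstruct data of distant clients by modeling gradients as a fixed part plus noise. A recent preprint (arXiv:2612.45970) studies when a passive observer can isolate a target gradient among unknown gradients. Our decoder can instead query the surviving losses, and it sees only short sketches.

**Network Coding.** Generic linear mixing attains cut bounds (Koetter & Médard, 2003), and Dimakis et al. (2006) build storage codes by sending packets to random nodes. In those works the relays perform operations chosen for coding. Here they perform gradient steps on losses that the code designer does not know.

## 3 HISTORY RECOVERY SETUP

### 3.1 Decentralized Training

Clients $\mathcal V=\{1,\dots,N\}$ communicate over a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ of maximum degree $\Delta$. The mixing matrix $W$ is symmetric and doubly stochastic, with positive entries exactly on the edges and the diagonal. For $t=0,\dots,T-1$,

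$$z_{i,t}=x_{i,t}-\eta\nabla f_{i,t}(x_{i,t}),\qquad X_{t+1}=WZ_t, \tag{1}$$

where $X_t,Z_t\in\mathbb R^{N\times d}$ have rows $x_{i,t},z_{i,t}$. The dependence of $f_{i,t}$ on $t$ allows mini-batches drawn from a retained seed. The quantities $X_0,W,\eta$ are public.

We call $(Z_t)_{t<T}$ the *history*. By (1), it determines every model–gradient pair. Subscripts select rows and blocks, so $W_A$ consists of the rows in $A$, and $W_{AS}$ is the $A\times S$ block. Norms of signals are Euclidean, and norms of linear maps are operator norms.

### 3.2 Recovery under Disconnections

**Views.** In round $t$, client $i$ sees $C_iZ_t$ for a fixed matrix $C_i$. Three cases matter.

- In the *own view*, $C_i=W_i$, so the client sees only its model $x_{i,t+1}$.
- In the *neighborhood view*, it sees $z_{j,t}$ and $x_{j,t+1}$ for all $j\in\mathcal N_i\cup\{i\}$. This contains the record kept in Anonymous (2027).
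- In the *full view*, $C_i=I$.

**Codes.** Client $i$ stores a record in $\mathbb R^{n_i}$. The record is a continuous function of its sequence of views, and this function may depend on its own losses. The client also keeps its final model $x_{i,T}$.

A set $S$ then leaves with its data and records. A code *tolerates $s$ disconnections* if, whenever $1\le|S|\le s$, the records, final models and losses of $A=\mathcal V\setminus S$ determine the history. We assume $N\ge2s$.

The forgotten client counts as a member of $S$, so the basic setting of Anonymous (2027) has $s=2$. Only the retained member of $S$ needs a ghost. However, either member could be the retained one, and the survivors hold the same information in both cases. Requiring both histories therefore loses nothing.

## 4 HISTORY RECOVERY METHOD

### 4.1 Sketching During Training

Fix integers $k_i\ge0$, public matrices $P_i$ with $k_i$ rows, and a block length $B$ dividing $T$. Client $i$ stores

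$$y_{i,t}=P_i\operatorname{vec}(C_iZ_t)$$

in every round, and a checkpoint of its model every $B$ rounds. Hence $n_i\le T(k_i+d/B)$.

### 4.2 Decoding After Disconnection

Number the rounds of one block $0,\dots,B-1$. Its history $Z=(Z_t)_{t<B}$ satisfies

$$\begin{aligned}
z_{A,0}&=x_{A,0}-\eta\nabla f_{A,0}(x_{A,0}),\\
z_{A,t}-W_AZ_{t-1}+\eta\nabla f_{A,t}(W_AZ_{t-1})&=0 &&(1\le t<B),\\
W_AZ_{B-1}&=x_{A,B},\\
P_i\operatorname{vec}(C_iZ_t)&=y_{i,t} &&(i\in A,\ 0\le t<B),
\end{aligned} \tag{2}$$

where $\nabla f_{A,t}$ acts row by row. Write this system as

$$M_SZ+\eta\,\mathcal F(Z)=b.$$

Here $b$ is the known right-hand side, $\mathcal F$ collects the gradient terms on the left, and $M_S$ is the remaining linear map. Define

$$\sigma=\min\Big\{1,\ \min_{1\le|S|\le s}\ \min_{\|Z\|=1}\|M_SZ\|\Big\}.$$

This number depends on neither the losses nor $T$.

### 4.3 Complete Algorithm

**Algorithm 1** History Recovery from Local Sketches

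1. Train by (1), storing the sketches and checkpoints.
2. After $S$ leaves, the survivors assemble $b$ for each block.
3. In each block, iterate $Z\leftarrow M_S^{\dagger}(b-\eta\mathcal F(Z))$, where $\dagger$ denotes the pseudoinverse.
4. Return the models $X_{t+1}=WZ_t$ and the gradients $(X_t-Z_t)/\eta$.

No loss of a departed client is evaluated. The output supplies all the historical pairs used by the ghost replicas.

## 5 THEORETICAL ANALYSIS

Proofs are given in Appendices A–C.

**Assumptions.** Our positive results require only that each $\nabla f_{i,t}$ be $L$-Lipschitz. Our lower bounds already hold in the class analyzed by Anonymous (2027). In that class, the losses are time-independent, $\mu$-strongly convex and $L$-smooth, and $0<\eta\le2/(L+\mu)$. We take $0<\mu<L$.

**Storage Region.** Let $\Gamma(\lambda)$ be the $N\times|S|$ matrix with blocks

$$\Gamma_S=I,\qquad \Gamma_A(\lambda)=(\lambda I-W_{AA})^{-1}W_{AS}.$$

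It describes how pure gossip propagates the messages of $S$. For $U\subseteq A$, let $\rho_S(U)$ be the rank, over the field $\mathbb R(\lambda)$ of rational functions, of the stacked matrix $(C_i\Gamma)_{i\in U}$.

**Theorem 1.** *Fix any mixing matrix and any views.*

*(a) Every code tolerating $s$ disconnections satisfies, for all $1\le|S|\le s$ and $U\subseteq A$,*

$$\sum_{i\in A\setminus U}n_i\ \ge\ Td\,\big(|S|-\rho_S(U)\big)-Nd. \tag{3}$$

*(b) Suppose that, for all such $S$ and $U$,*

$$\sum_{i\in A\setminus U}k_i\ \ge\ d\,\big(|S|-\rho_S(U)\big). \tag{4}$$

*Then $\sigma>0$ for almost every choice of the $P_i$ and every $B$.*

*(c) Whenever $0<\eta L\le\sigma/2$, Algorithm 1 converges to the exact history, at least halving its error in each iteration. Its limit is a $(5/\sigma)$-Lipschitz function of the records and final models.*

The checkpoint overhead $d/B$ can be made arbitrarily small, so (4) characterizes the achievable rates in the small-step limit. Taking $U=\emptyset$ in (3) gives the analogue of the Singleton bound. Even under the full view,

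$$\max_i\frac{n_i}{T}\ \ge\ \frac{(s-N/T)\,d}{N-s}. \tag{5}$$

The own view is enough to attain this rate.

**Theorem 2.** *Consider the own view. For almost every choice of edge weights, $\rho_S(U)$ equals the maximum number of vertex-disjoint paths from $S$ to $U$. If $\mathcal G$ is $s$-connected, (4) then holds with*

$$k_i=\Big\lceil\frac{sd}{N-s}\Big\rceil\quad\text{for all }i.$$

For $N=20$ and $s=2$, this is $\lceil d/9\rceil$ numbers per round. Replication uses $21d$ on average at edge probability $1/2$.

**Stability.** A rank statement alone permits an arbitrarily small $\sigma$. We obtain a quantitative bound by perturbing the Metropolis weights $m_{ij}=1/(1+\max\{\deg i,\deg j\})$. Draw each edge weight independently and uniformly from $[m_{ij}/2,m_{ij}]$, and complete the diagonal so that rows sum to one. This reduces $1-\lambda_2(W)$ by at most a factor of two.

Let $2q$ divide $d$, padding with zeros if necessary, and identify a model with a complex $(d/2q)\times q$ matrix. Each client $i$ independently draws one uniform unit vector $p_i\in\mathbb C^q$. Its sketch is $x_{i,t+1}p_i$, which consists of $d/q$ real numbers.

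Let $\ell$ be the least integer such that any two disjoint sets of equal size $j\le s$ are joined by $j$ vertex-disjoint paths with at most $\ell$ edges in total. By Menger's theorem, $\ell<N$ on an $s$-connected graph.

**Theorem 3.** *Let $\mathcal G$ be $s$-connected. Suppose that $n:=N-2s+1>sq$, and put $\gamma=n/(n-sq)$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\frac1\sigma\le\Big(\frac{NB(\Delta+1)^{\ell}}{\delta}\Big)^{C\gamma},$$

*where $C$ depends only on $s$.*

Call $\mathcal G$ an *$h$-expander* if every set $X$ of at most $N/2$ vertices has at least $h|X|$ neighbors outside $X$.

**Corollary 4.** *Fix $s,\Delta,h>0$ and $\epsilon\in(0,1]$. On every sufficiently large $s$-connected $h$-expander of maximum degree $\Delta$, there are $q$ and $B$ for which the following holds with probability at least $1-1/N$. Each client stores at most $(1+\epsilon)sd/N$ numbers per round, including checkpoints. For all $\eta L\le N^{-C/\epsilon}$ and all $L$-smooth losses, any $s$ disconnections are tolerated with an $N^{C/\epsilon}$-Lipschitz decoder. Here $C=C(s,\Delta,h)$.*

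Exponential dependence on distance is unavoidable.

**Proposition 5.** *Let $T>4(N+1)$. Consider an own-view code that tolerates one disconnection, has $1$-Lipschitz encoders, and has a $K$-Lipschitz decoder. If the clients at distances $1,\dots,D$ from some client together store at most $Td/4$ numbers, then*

$$K\ge 2^{-1/2}(8/7)^{\lfloor D/2\rfloor}.$$

At $O(d/N)$ numbers per client and round, one can take $D=\Omega(\log N)$ on bounded-degree graphs and $D=\Omega(N)$ on rings. For the perturbed weights and fixed $\epsilon$, the best condition number is therefore $N^{\Theta(1)}$ on the expanders of Corollary 4. On rings with $s\le2$, it is $e^{\Theta(N)}$.

**Step-Size Threshold.** The preceding codes treat gradient steps as small perturbations of gossip. A different argument locates the step size at which multi-hop recovery becomes impossible.

**Theorem 6.** *Let $\mathcal G$ be $s$-connected, and let $N$ divide $T$.*

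*(a) For every $\eta<1/L$, there is a mixing matrix, independent of $T$ and $d$, with an own-view code that tolerates $s$ disconnections and has $n_i\le2sTd/N+Nd$.*

*(b) Let $1/L\le\eta\le2/(L+\mu)$. For every mixing matrix, every neighborhood-view code that tolerates one disconnection has $\max_i n_i\ge(T-N)d/\Delta^2$.*

**Relation to Forgetting.** For a single departure, no special weights are needed.

**Proposition 7.** *Let $W$ be any mixing matrix, let $S=\{r\}$, and let client $o$ be at distance $D\ge1$ from $r$. Suppose that $\eta L<1$ and $(D-1)\arcsin(\eta L)<\pi/2$. Then the models $(x_{o,t})_{t\le T}$, together with the survivors' losses and final models, determine the history.*

On a graph of diameter two, this covers every $\eta<1/L$. Deleting all stored messages of a forgotten client therefore need not erase them. If any one client keeps its own past models, the survivors can jointly recover every gradient that the forgotten client computed.

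## 6 CONCLUSIONS

The histories needed by ghost replicas can be recovered without replication. With generic weights, sufficient connectivity and small steps, decentralized training provides the redundancy of an optimal erasure code. Path lengths govern how stably this code can be read, and $1/L$ is the limiting step size. The same redundancy preserves the forgotten client, so a deletion policy must also cover the other clients' own logs.

# APPENDIX

Throughout, $\delta x$ and $\delta z$ denote differences between two runs with the same surviving losses. Connectivity and the positive diagonal of $W$ give $\|W_{AA}\|<1$ whenever $S\ne\emptyset$.

## A THE STORAGE REGION

### A.1 Proof of Theorem 1(a)

We first show that fixed convex losses can generate an open set of message sequences.

**Lemma 1.** *Fix the surviving losses. Suppose that every $r\in S$ has loss $f_r(x)=\frac\nu2\|x-a\|^2$ with $\mu<\nu<L$, and that its iterates $x_{r,0},\dots,x_{r,T-1}$ are distinct. Then every sequence sufficiently close to $(z_{S,t})_{t<T}$ is generated by some $\mu$-strongly convex, $L$-smooth losses on $S$.*

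*Proof.* Prescribe messages $z'_{S,t}$, and compute $X'_t$ from mixing and the survivors' updates. The result depends continuously on the prescribed messages. Hence

$$v_{r,t}=(x'_{r,t}-z'_{r,t})/\eta-\nabla f_r(x'_{r,t})$$

tends to zero with the perturbation, while the points $x'_{r,t}$ remain separated.

Fix a smooth bump function $\xi$ equal to one near zero, with support radius below that separation. Set

$$f'_r(x)=f_r(x)+\sum_t\langle v_{r,t},x-x'_{r,t}\rangle\,\xi(x-x'_{r,t}).$$

Its gradient at $x'_{r,t}$ is $(x'_{r,t}-z'_{r,t})/\eta$, so it generates the prescribed run. For small perturbations, its Hessian lies between $\mu I$ and $LI$ everywhere. ∎

Choose $\nu\in(\mu,L)$ with $c=1-\eta\nu\ne0$, and note that $|c|<1$. Give every client the loss $\frac\nu2\|x-a\|^2$. Then

$$x_{r,t}=c^t(W^tX_0)_r+(1-c^t)a,$$

and these iterates are distinct for generic $a$. By Lemma 1, every small perturbation $u_t=\delta z_{S,t}$ is realizable. The survivors respond linearly:

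$$\delta x_{A,t+1}=cW_{AA}\delta x_{A,t}+W_{AS}u_t,\qquad \delta z_{A,t}=c\,\delta x_{A,t}. \tag{6}$$

For each $u$, system (6) has a unique $T$-periodic solution. At a $T$th root of unity $\lambda$, its Fourier coefficient is $\widehat{\delta Z}=\Gamma(\lambda/c)\hat u$. At each such frequency, the views of $U$ impose at most $d\rho_S(U)$ independent conditions. The inputs whose periodic response is invisible to $U$ therefore form a space of dimension at least $Td(|S|-\rho_S(U))$. The same bound holds for real inputs, since the time-domain equations are real.

Impose the at most $Nd$ further conditions $\delta x_{A,0}=0$. The periodic response is now the actual response, and $\delta x_{A,T}=0$. On the remaining space, neither the records of $U$ nor the survivors' final models change. The records of $A\setminus U$ must thus be a continuous injection on a neighborhood of zero in that space. Invariance of domain gives (3). ∎

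### A.2 Proof of Theorem 1(b)

We use the defect form of the theorem of Rado (1942). Given finite sets $E_1,\dots,E_m$ in a vector space, the largest rank obtainable by selecting at most one vector from each is

$$\min_{I\subseteq\{1,\dots,m\}}\Big(\operatorname{rank}\bigcup_{j\in I}E_j+m-|I|\Big).$$

Fix $S$ and work over $\mathbb R(\lambda)$. For each $i\in A$, take $k_i$ copies of the set of rows of $(C_i\Gamma)\otimes I_d$. By (4), the minimum above is at least $d|S|$. There are therefore row-selection matrices $P_i$ for which

$$\big(P_i[(C_i\Gamma)\otimes I_d]\big)_{i\in A} \tag{7}$$

has full column rank. Some maximal minor of (7), evaluated at a suitable real $\lambda$, is consequently a nonzero polynomial in the entries of the $P_i$. Almost every choice thus gives full column rank, simultaneously for the finitely many sets $S$.

Suppose that $M_SZ=0$, and put $\hat Z=\sum_{t<B}Z_t\lambda^{-t}$. The linear parts of the first three lines of (2) give $\lambda\hat z_A=W_A\hat Z$, so $\hat Z=\Gamma\hat z_S$. The last line places $\hat z_S$ in the kernel of (7). Hence $Z=0$, and $\sigma>0$. ∎

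### A.3 Proof of Theorem 1(c)

The map $\mathcal F$ is $L$-Lipschitz because $\|W_A\|\le1$. Also $M_S^\dagger M_S=I$ and $\|M_S^\dagger\|\le1/\sigma$. The iteration is therefore a $1/2$-contraction, and the true history is its fixed point. For arbitrary $b$, the fixed point is $(2/\sigma)$-Lipschitz in $b$.

Each checkpoint enters at most two blocks, once directly and once through a $2$-Lipschitz gradient step. Summing squared errors over the blocks gives the Lipschitz constant $2\sqrt5/\sigma\le5/\sigma$. ∎

## B GENERIC WEIGHTS AND STABILITY

### B.1 Short-Circuiting Disjoint Paths

The following lemma controls a minor of $\Gamma$ using only the edges of a path system. This makes the loss in Theorem 3 exponential in $\ell$ instead of $N$.

**Lemma 2.** *Let $|\lambda|=1$. Suppose that vertex-disjoint paths join $S'\subseteq S$ bijectively to $J\subseteq A$, each meeting $S$ only at its first vertex. Let $F$ be their edge set, and fix the weights outside $F$. Then there is a polynomial $\varphi$ in $(w_e)_{e\in F}$, affine in each variable, whose coefficient of $\prod_{e\in F}w_e$ has modulus one, such that*

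$$|\det\Gamma_{JS'}(\lambda)|\ge2^{-|F|}|\varphi(w)|$$

*whenever the weights define a mixing matrix.*

*Proof.* With $\chi_e$ the signed incidence vector of $e$, write

$$H=\lambda I-W=(\lambda-1)I+\sum_ew_e\chi_e\chi_e^\top.$$

Put $\psi=\det H_{AA}$ and $\phi=\det H_{A,(A\setminus J)\cup S'}$. Each weight enters through a rank-one matrix, so both determinants are affine in each weight. Since $H_{AA}^{-1}[H_{AA},H_{AS}]=[I,-\Gamma_A]$, we have

$$|\det\Gamma_{JS'}|=|\phi/\psi|.$$

Let $\phi_*,\psi_*$ be the coefficients of $\prod_{e\in F}w_e$. They depend only on the fixed weights. It suffices to prove

$$|\psi(w)|\le2^{|F|}|\psi_*|\quad\text{and}\quad|\phi_*|=|\psi_*|\ne0, \tag{8}$$

since we can then take $\varphi=\phi/\psi_*$.

Fix weights defining a mixing matrix. Let $Q$ have columns $(\chi_e)_{e\in F}$, and set $Y=Q_A^\top H_{AA}^{-1}Q_A$. Adding $\theta$ to every weight in $F$ changes $\psi$ to $\psi\det(I+\theta Y)$. Comparing leading coefficients gives $\psi_*=\psi\det Y$.

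The matrix $\lambda H_{AA}^{-1}$ is normal, with eigenvalues of the form $1/(1-\zeta)$ for $|\zeta|<1$. Its Hermitian part is therefore at least $I/2$. The Ostrowski–Taussky inequality states that $|\det M|\ge\det\frac{M+M^*}{2}$ when this Hermitian part is positive definite (Horn & Johnson, 2013). The integer matrix $Q_A$ has full column rank, since exactly one vertex of each path was deleted. Applying the inequality to $\lambda Y$ gives

$$|\det Y|\ge2^{-|F|}\det(Q_A^\top Q_A)\ge2^{-|F|}.$$

This proves the first part of (8), and also $\psi_*\ne0$.

Now let $\theta\to\infty$. This is an algebraic limit, so the weights need not remain stochastic. For fixed $u$, let $z(\theta)=\Gamma u$ be computed with the increased weights. Then

$$z_A(\theta)=z_A(0)-\theta H_{AA}^{-1}Q_AQ^\top z(\theta),$$

and so $(I+\theta Y)Q^\top z(\theta)=Q^\top z(0)$. Since $Y$ is invertible, $Q^\top z(\theta)\to0$. The value at the end of each path thus tends to the input at its start. Hence $\Gamma_{JS'}$ tends to a permutation matrix, and $|\phi_*/\psi_*|=1$. ∎

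### B.2 Proof of Theorem 2

For $i\in A$, we have $W_i\Gamma=\lambda\Gamma_i$, so $\rho_S(U)=\operatorname{rank}\Gamma_U$.

Take a maximum family of disjoint $S$–$U$ paths, shortened so that each meets $S$ only at its start. By Lemma 2 and Fubini's theorem, the corresponding minor of $\Gamma(1)$ is nonzero for almost all weights. This gives the lower bound on the rank.

For the upper bound, let $X$ meet every $S$–$U$ path, and let $Y$ be the set reachable from $U\setminus X$ in $\mathcal G-X$. Then $Y\subseteq A$ and $(\lambda I-W_{YY})\Gamma_Y=W_{YX}\Gamma_X$. As $U\subseteq X\cup Y$, we obtain $\operatorname{rank}\Gamma_U\le|X|$. Menger's theorem completes the rank formula.

On an $s$-connected graph, the formula gives $\rho_S(U)=\min\{|S|,|U|\}$. It remains to check (4) for $m=|U|<j=|S|\le s$. Since $N\ge2s$,

$$\frac{j-m}{N-j-m}\le\frac{j}{N-j}\le\frac{s}{N-s}.\qquad∎$$

### B.3 Proof of Theorem 3

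**Resolvent bound.** Every edge weight is at least $1/(2N)$. A unit vector supported on $A$ has an entry of modulus at least $N^{-1/2}$. Applying Cauchy–Schwarz along a path from that entry to $S$ shows that $I-W_{AA}\succeq I/(2N^3)$. Also $w_{ii}\ge1/N$, so $W\succeq(-1+2/N)I$. Therefore, for $|\lambda|=1$,

$$\|(\lambda I-W_{AA})^{-1}\|\le g,\qquad\|\Gamma_A(\lambda)\|\le g,\qquad\text{where }g=2N^3.$$

**Minors.** We use fractional-moment averaging, as in Aizenman & Molchanov (1993). If $w$ is uniform on an interval of length $v$, direct integration gives

$$\mathbb E|aw+b|^{-1/2}\le\big(8/(v|a|)\big)^{1/2}\qquad(a,b\in\mathbb C,\ a\ne0).$$

Our intervals have $v\ge1/(2(\Delta+1))$. For $J\subseteq A$ with $|J|=|S|$, apply Lemma 2 with $|F|\le\ell$. Integrate over the weights in $F$ one at a time. Each integration replaces the polynomial by its coefficient in that variable, so

$$\mathbb E|\det\Gamma_J(\lambda)|^{-1/2}\le(32(\Delta+1))^{\ell/2}.$$

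There are at most $N^{2s}B$ triples $(S,J,\lambda)$ with $\lambda^B=1$. By Markov's inequality, with probability at least $1-\delta/2$, all these determinants have modulus at least

$$\tau=\Big(\frac{\delta}{2N^{2s}B}\Big)^2(32(\Delta+1))^{-\ell}.$$

Fix such weights. Every $\Gamma_J(\lambda)$ then has least singular value at least $\tau g^{1-s}$.

**Sketches.** Fix $S$ and $\lambda$. For $u\in\mathbb C^{|S|\times q}$, define $\Phi(u)=(\Gamma_iu\,p_i)_{i\in A}$, so that $\|\Phi\|\le g$. Put $\tau_1=\tau g^{1-s}/\sqrt s$.

If $\|u\|=1$, any $|S|$ survivors include one with $\|\Gamma_iu\|\ge\tau_1$. At least $N-2|S|+1\ge n$ survivors therefore satisfy this inequality. For a fixed unit row vector $v$, we have $\Pr(|vp_i|\le t)\le qt^2$. Independence gives

$$\Pr(\|\Phi(u)\|\le2\varepsilon)\le(2\sqrt q\,\varepsilon/\tau_1)^{2n}.$$

For $\varepsilon\le1$, the unit sphere has an $(\varepsilon/g)$-net of size at most $(3g/\varepsilon)^{2sq}$. With $K_0=6g\sqrt q/\tau_1$, it follows that

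$$\Pr(\sigma_{\min}(\Phi)\le\varepsilon)\le\big(K_0^n\varepsilon^{\,n-sq}\big)^2.$$

Take $\beta=\delta/(2N^sB)$ and $\varepsilon=(\beta/K_0)^\gamma$. The last probability is at most $\beta$. With probability at least $1-\delta/2$, we thus have $\sigma_{\min}(\Phi)>\varepsilon$ for all $S$ and $\lambda$.

**Return to the time domain.** The map $M_S$ is a direct sum of $d/2q$ identical maps, so we may take $Z_t\in\mathbb C^{N\times q}$. For arbitrary $Z$, let $y$ be its surviving sketches, and set $e_t=z_{A,t}-W_AZ_{t-1}$ with indices modulo $B$. Then

$$\|e\|^2+\|y\|^2\le2\|M_SZ\|^2.$$

Take the unitary discrete Fourier transform, and write $R=(\lambda I-W_{AA})^{-1}$. At each frequency,

$$\hat z_A=\Gamma_A\hat z_S+\lambda R\hat e,\qquad W_A\hat Z=\lambda\big(\Gamma_A\hat z_S+W_{AA}R\hat e\big).$$

The second identity gives $\varepsilon\|\hat z_S\|\le\|\hat y\|+g\|\hat e\|$. The first then gives

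$$\|\hat Z\|\le3g^2\varepsilon^{-1}(\|\hat y\|+\|\hat e\|).$$

By Parseval's identity, $\sigma\ge\varepsilon/(6g^2)$. Substituting the values of $g,\tau,\beta$ proves the theorem. ∎

### B.4 Proof of Corollary 4

We first show that $\ell=O_{s,h}(\log N)$. Use the standard flow network for Menger's theorem, with each vertex split into a unit-capacity arc. Suppose that the paths found so far occupy $m$ vertices and that another path is required. An augmenting path exists by $s$-connectivity.

Breadth-first search in the residual network gains at least one node per step until it reaches the sink. Within $O_h(m+1)$ steps, it either reaches the sink or traverses a set $X$ of more than $2m/h$ unoccupied vertices. While $|X|\le N/2$, two further steps add at least $h|X|-m\ge h|X|/2$ unoccupied vertices. Thus $|X|>N/2$ after $O_h(\log N)$ further steps.

The same holds for the backward search from the sink, so the two searches meet. There is therefore an augmenting path of length $O_h(m+\log N)$. At most $s$ augmentations are needed, which proves the bound on $\ell$.

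Now take $q=\lfloor(1-\epsilon/4)N/s\rfloor$, $B=\lceil4N/\epsilon\rceil$ and $\delta=1/N$. For large $N$, we have $1/q+1/B\le(1+\epsilon)s/N$ and $\gamma=O(1/\epsilon)$. Theorems 3 and 1(c) finish the proof. ∎

### B.5 Proof of Proposition 5

Let $r$ be the client in the statement, and use the instance of Appendix A.1 with $S=\{r\}$. Let $\mathcal U$ consist of the real inputs $u$ with two properties:

- their Fourier support lies in $\{|\operatorname{Im}\lambda|\ge2^{-1/2}\}$;
- their periodic response in (6) has $\delta x_{A,0}=0$.

At least $T/2-2$ frequencies qualify, so $\dim\mathcal U\ge d(T/2-N-1)>Td/4$. By the Borsuk–Ulam theorem on a small sphere in $\mathcal U$, some pair $\pm u\ne0$ gives identical records at distances $1,\dots,D$. The survivors' final models also agree.

For a qualifying $\lambda$ and $\theta\in[-1,1]$, we have $1/2\le|\lambda-\theta|^2\le4$. Following the polynomial approximation argument of Demko et al. (1984), expand

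$$\frac1{\lambda-\theta}=\frac{\bar\lambda-\theta}{4}\sum_{m\ge0}\Big(1-\frac{|\lambda-\theta|^2}{4}\Big)^m.$$

The first $j=\lfloor D/2\rfloor$ terms form a polynomial in $\theta$ of degree at most $2j-1$, with error at most $\sqrt2(7/8)^j$. This polynomial in $cW_{AA}$, applied to the column $W_{Ar}$, vanishes beyond distance $D$ from $r$. By Parseval's identity, the response beyond distance $D$ has norm at most $\sqrt2(7/8)^j\|u\|$.

The records for $\pm u$ therefore differ by at most $2\sqrt2(7/8)^j\|u\|$. Their histories differ by at least $2\|u\|$, which gives the bound on $K$. ∎

## C THE STEP-SIZE THRESHOLD

### C.1 Proof of Theorem 6(a)

The proof adapts the principle that a dominant matching forces nonsingularity (see Richter-Gebert et al., 2005). We apply it to norms of trajectory differences.

**Weights and code.** Put $\kappa=1/(1-\eta L)$ and $\omega=\frac12(2\kappa N)^{-N}$. Number the edges $e=0,1,\dots$, set $w_e=\omega^{2^e}$, and complete the diagonal. The weight products of distinct edge sets differ by a factor of at least $1/\omega$.

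Split training into $N$ equal epochs. In epoch $m$, clients $m+1,\dots,m+2s$, taken modulo $N$, store their own models. Every client also stores its model at the end of each epoch. This gives the stated storage.

Fix $S$ and an epoch, and choose a set $J$ of $|S|$ surviving clients that logged this epoch. Consider two runs with identical surviving records. Extend their differences by zero outside the epoch. Since $\delta x_A$ vanishes at both ends, for every integer $t$ and $i\in A$ we have

$$\delta x_{i,t+1}-w_{ii}\delta z_{i,t}=\sum_{j\ne i}w_{ij}\delta z_{j,t},\qquad
\kappa^{-1}\|\delta z_{i,t}\|\le\|\delta x_{i,t}\|\le\kappa\|\delta z_{i,t}\|. \tag{9}$$

**No term dominates a row.** For $\Lambda\ge2\kappa$, put $\alpha_j=\sum_t\Lambda^{-t}\|\delta z_{j,t}\|$. Then $\alpha_j=0$ on $J$. Define $a_{ii}=\Lambda$ and $a_{ij}=w_{ij}$ for $j\ne i$. By the second part of (9),

$$\frac{\Lambda\alpha_i}{2\kappa}\le\sum_t\Lambda^{-t}\|\delta x_{i,t+1}-w_{ii}\delta z_{i,t}\|\le2\kappa\Lambda\alpha_i.$$

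The triangle inequality in the first part of (9) now gives

$$a_{ij}\alpha_j\le2\kappa\sum_{j'\ne j}a_{ij'}\alpha_{j'}\qquad(i\in A,\ j\in\mathcal V). \tag{10}$$

**One matching dominates.** Give a bijection $\pi:A\to\mathcal V\setminus J$ the weight $\prod_ia_{i\pi(i)}$. A bijection of positive weight consists of disjoint paths from $J$ to $S$, cycles and fixed points. Such bijections exist by Menger's theorem.

Those with the most fixed points have no nontrivial cycles, so they are determined by their undirected edge sets. By the choice of weights, for all large $\Lambda$ one bijection $\pi$ outweighs every other by a factor of at least $1/\omega$. Fix such a $\Lambda$.

**Conclusion.** Suppose that $\alpha_j>0$ for some $j$, and let $i=\pi^{-1}(j)$. By (10), there is $j'\ne j$ with

$$a_{ij'}\alpha_{j'}\ge\frac{a_{ij}\alpha_j}{2\kappa N}>0.$$

In particular, $j'\notin J$. Repeating the step $j\mapsto j'$ produces a cycle. Reassign $\pi^{-1}(j)$ to $j'$ along that cycle. The factors $\alpha_j$ cancel, so the new bijection has at least $(2\kappa N)^{-N}=2\omega$ times the weight of $\pi$. This contradicts the dominance of $\pi$. Hence every $\alpha_j$ is zero, and the histories agree in this epoch. ∎

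### C.2 Proof of Theorem 6(b)

Fix $r$, and give every other client the loss $\|x\|^2/(2\eta)$. This is admissible because $\mu\le1/\eta\le L$. Those clients always send $z_{i,t}=0$, so the neighborhood views at distance three or more from $r$ do not depend on $r$'s messages.

Give $r$ the quadratic loss of Appendix A.1. Then $x_{r,t+1}=w_{rr}(cx_{r,t}+(1-c)a)$ with $0<|w_{rr}c|<1$, so its iterates are distinct for generic $a$. By Lemma 1, its messages range over an open subset of $\mathbb R^{Td}$.

The final models contribute fewer than $Nd$ numbers. By invariance of domain, the at most $\Delta^2$ clients at distance one or two must together store at least $(T-N)d$ numbers. ∎

### C.3 Proof of Proposition 7

Suppose that two histories differ. Let $t$ be the first round with $u=\delta z_{r,t}\ne0$, and put $\theta=\arcsin(\eta L)$. A client at distance $j$ from $r$ is unaffected before round $t+j$. For a survivor, $\|\delta z-\delta x\|\le\eta L\|\delta x\|$. A local update thus keeps a nonzero difference nonzero and turns it through an angle of at most $\theta$.

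Let $i$ be at distance $j$, where $1\le j\le\min\{D,T-t\}$. We claim that $\delta x_{i,t+j}$ is nonzero and within angle $(j-1)\theta$ of $u$. For $j=1$, it equals $w_{ir}u$. For $j>1$, it is a positive combination of the differences $\delta z_{i',t+j-1}$ of its neighbors $i'$ at distance $j-1$. By induction, these are nonzero vectors in the cone of half-angle $(j-1)\theta<\pi/2$ around $u$. That cone is convex and contains no line, which proves the claim.

Taking $j=\min\{D,T-t\}$ shows that either a model of $o$ or a survivor's final model differs between the runs. ∎

## D LIMITATIONS AND SCOPE

**Decoding Cost.** Each iteration of Algorithm 1 uses as many surviving gradient evaluations as training did, together with a network-wide linear solve. The survivors must be able to communicate. The method therefore saves storage during training at the price of computation after a disconnection.

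**Constants.** The exponent in Corollary 4 is large, and we do not claim that its step sizes are practical. The weights in Theorem 6(a) mix extremely slowly and serve only to locate the threshold. For a prescribed mixing matrix at intermediate step sizes, the optimal storage remains open.

**Scope of the Guarantees.** We count real numbers and assume exact training arithmetic. Theorem 1(c) covers rounding of the stored records. We recover the training history, but not the L-BFGS pairs that a client creates during unlearning, and we do not change the accuracy of the ghost built from that history.
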